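# Stability of Markov chain predictors: fast rates for the critical value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratsaby measures the stability of a system that predicts a binary Markov chain by the discrepancy between its prediction error on one input sequence and its margin error on another. His critical value for this discrepancy scales as $\sqrt{D/N}$, where $D$ is the size of a cover of the state space and $N$ is the input length. We show that the square root can be beaten as soon as the confidence threshold allows abstention. For a given mixing time, no system's discrepancy exceeds that of the less stable constant predictor by more than order $(D/N)^{2/3}$. If neither input symbol is rare, the order is $D/N$. The bound needs no admissibility condition and no minimum rate of prediction. We prove that both exponents, and the dependence on the mixing time, are best possible. The same mechanism gives a faster performance guarantee.

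**Keywords:** Markov chain prediction, stability, abstention, fast rates, de Bruijn graph

## 1. Overview

How much stability is lost when a predictor is chosen from a large class after its input has been seen? Ratsaby [12, Theorem 13] answers with a critical value in which the size of the class is paid for at the square-root rate. We show that the size of the class affects only a term of higher order, and we determine the exponent of that term. The reason is that a system must abstain for a while whenever it changes its prediction, and abstentions lower its discrepancy.

Section 2 describes the idea and the earlier work, and Section 3 gives the definitions. Section 4 states the new critical value and a lower bound. Section 5 treats the performance guarantee and Section 6 concludes. The theorems are proved in the appendix.

## 2. Introduction

A system reads the last $k$ input symbols and computes an integer margin $f$. It predicts the sign of $f$ if $|f|$ reaches a threshold $a$, and abstains otherwise. Since $|f|$ is the distance to the nearest state of the opposite class, the margin changes slowly in time. For $a=3$, the quickest possible change of prediction looks as follows.

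| Time | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Margin | 4 | 3 | 2 | 1 | −1 | −2 | −3 | −4 |
| Prediction | + | + | none | none | none | none | − | − |

The discrepancy compares two input sequences, of lengths $m$ and $n$, at a scale $\gamma$. Up to logarithmic factors, the critical value of [12] at level $\delta$ is

$$\frac{r\rho}{\omega}\sqrt{\frac{\mathsf N_{\gamma/6}+\ln(1/\delta)}{n}}+r\rho\sqrt{\frac{\mathsf N_{\gamma/3}+\ln(1/\delta)}{m}}. \tag{2.1}$$

Here $\mathsf N_\gamma$ is the $\gamma$-covering number of the state space, $\rho$ is a mixing constant, and $r$ measures the system's excess memory. The bound covers admissible systems that predict at least a fraction $\omega$ of the time. It builds on the width bounds of Anthony and Ratsaby [1]. A related notion of stability appears in [11].

Bernstein inequalities for Markov chains [7, 10] give a better dependence on mixing. Combined with the usual covering argument, they still give the square-root rate, which is also the rate of the recent margin bounds for mixing data in [6].

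To go below this rate we use the following observation. A system that seldom abstains seldom changes its prediction, so it holds one prediction over a few long time intervals. We show that such intervals cannot avoid any large set from a suitable cover. The system is therefore close to a constant predictor, and the difference between the two has small variance. Balancing a variance against a negative mean is familiar from low-noise classification [13]. Abstention is also known to give fast rates for specially designed learners when its cost is below $1/2$ [4, 9]. In our setting the inequality holds for all systems at once and comes from the motion of the chain.

## 3. Setup

The model is that of [12].

**3.1. Environment.** An environment is a stationary Markov chain $(X_t)_{t\in\mathbb Z}$ on $\{-1,1\}$, of some finite order $k^*$, with all transition probabilities in $(0,1)$. The state at time $t$ is $S_t=(X_{t-k+1},\dots,X_t)\in\mathbb S_k=\{-1,1\}^k$.

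Let $P$ be the law of $\Theta_t=(S_{t-1},X_t)$, whose values we write as $(s,x)$. Let $\hat P_m$ and $\hat P_n$ be the empirical laws of $\Theta_t$ on two fixed disjoint time intervals of lengths $m$ and $n$. Put

$$N=\min\{m,n\},\qquad p=\min\{P(x=1),P(x=-1)\}.$$

Let $K=\max\{k+1,k^*\}$. The blocks $Z_t=(X_{t-K+1},\dots,X_t)$ form a Markov chain with transition matrix $Q$ and stationary law $\pi$. Define

$$d(t)=\max_z\|Q^t(z,\cdot)-\pi\|_{TV},\qquad \tau=\min\{t:d(t)\le1/4\}.$$

Define $d^*$ and $\tau^*$ in the same way for blocks of length $k^*$. With $r=K-k^*+1$, as in (2.1), we have $\tau^*\le\tau\le\tau^*+r-1$. Also $\tau>k$, since $Z_t$ contains $X_0$ for $0\le t\le k$.

**3.2. Metric.** Two states are adjacent if one is obtained from the other by deleting its first symbol and appending a last one. Let $\operatorname{dist}$ be the distance in this undirected de Bruijn graph. A subword always consists of consecutive symbols. We need two facts.

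**(M1)** States with a common subword of length $k-j$ are at distance at most $2j$.

To see this, let the states be $\alpha w\beta$ and $\alpha'w\beta'$ with $|\alpha|\le|\alpha'|$. Shift $w$ to the left end. Then shift it to the right end, writing $\alpha'$ just before it. Finally shift it back, writing $\beta'$. This takes $|\alpha|+j+|\beta'|\le2j$ steps.

**(M2)** If a subword of $s$ has at least $i$ symbols on each side, then it occurs in every state within distance $i$ of $s$, displaced by at most $i$ positions.

This holds because one step displaces the subword by one position.

**3.3. System.** For a classifier $h:\mathbb S_k\to\{-1,1\}$, the margin is $f(s)=h(s)\operatorname{dist}(s,\{h\ne h(s)\})$. If $h$ is constant, we take $|f|=k$. Thus, for a sign $\sigma$ and an integer $1\le i\le k$,

$$\sigma f(s)\ge i\iff h=\sigma\text{ on all states within distance }i-1\text{ of }s. \tag{3.1}$$

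A system is a pair $(h,\gamma)$ with $0<\gamma\le k$. It is *admissible* if $P(xf<0\mid |f|\ge42\gamma)\le P(xf<0)$.

**3.4. Discrepancy.** The thresholds in the discrepancy of [12] are $21\gamma$ and $168\gamma$. Since $f$ takes integer values, we may round them to

$$a=\lceil21\gamma\rceil,\qquad b=\lceil168\gamma\rceil.$$

Note that $b-1\ge8(a-1)$. The number of predictions on the second sequence is $\nu=n\hat P_n(|f|\ge a)$. For $\nu\ge1$, the discrepancy is the average prediction error on the second sequence minus the average margin error $\hat P_m(xf<b)$. Equivalently,

$$\Upsilon(h,\gamma)=\hat P_m(xf\ge b)-\frac{\hat P_n(xf\ge a)}{\hat P_n(|f|\ge a)}. \tag{3.2}$$

If $b>k$ then $\Upsilon\le0$, so we consider $b\le k$. The two constant classifiers are then admissible, and the larger of their discrepancies is

$$\Upsilon_0=|\hat P_m(x=1)-\hat P_n(x=1)|.$$

**3.5. Cover.** Put $j=\lfloor(b-1)/2\rfloor$ and

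$$D=2^{k-j}\le2^{k+1-84\gamma}.$$

Let $\phi(s)$ be $s$ without its first $\lfloor j/2\rfloor$ and last $\lceil j/2\rceil$ symbols. Let $\mathcal E_j$ consist of the sets $\{x=\sigma,\ \phi(s)\in W\}$, where $\sigma=\pm1$ and $W\subseteq\{-1,1\}^{k-j}$. Then $|\mathcal E_j|\le2^{D+1}$.

**Proposition 1.** *For every system with $b\le k$ and each sign $\sigma$, there is $G_\sigma\in\mathcal E_j$ such that*

$$\{x=\sigma,\ \sigma f\ge b\}\subseteq G_\sigma\subseteq\{x=\sigma,\ \sigma f\ge a\}.$$

*Proof.* Let $W$ consist of the words of length $k-j$ that occur in no state of class $-\sigma$. Since $2j\le b-1$, the first inclusion follows from (M1) and (3.1). Since $\lfloor j/2\rfloor\ge a-1$, the second follows from (M2) and (3.1). □

## 4. Stability

For $0<\delta\le1$ define

$$\Delta=\frac{24\tau\,(D+\ln(60/\delta))}{N},\qquad\lambda=\frac{550\,\tau}{a-1},$$

with $\lambda=\infty$ when $a=1$.

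**Theorem 2.** *(Critical value) For every environment and all $k,m,n$, the following holds with probability at least $1-\delta$. Every system $(h,\gamma)$ with $b\le k$ and $\nu\ge1$ satisfies*

$$\Upsilon(h,\gamma)\le\Upsilon_0+\min\left\{4\Delta^{1/2},\ 4\lambda^{1/3}\Delta^{2/3},\ \frac{69\lambda\Delta}{p}\right\}, \tag{4.1}$$

*and*

$$\Upsilon_0\le9\sqrt{\tau^*\ln(5/\delta)/N}. \tag{4.2}$$

The proof is in Section A.2. Substituting (4.2) in (4.1) gives a critical value for all systems, admissible or not, with no dependence on $\omega$.

*Remark 3.* The first entry of the minimum already improves the order of (2.1). The constant $\rho$ of [12] bounds $\sum_{t\ge1}d^*(t)$, so $t\,d^*(t)\le\rho$ and $\tau\le4\rho+r$. The factor $r\rho$ is therefore replaced by at most $\sqrt{4\rho+r}$. Also, the graph has degree at most four, so a ball of radius $i$ has at most $2\cdot3^i$ states. Hence $D\le4\cdot2^{-83\gamma}\,\mathsf N_{\gamma/3}$.

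The other two entries change the rate. For $a\ge2$, the only term of order $N^{-1/2}$ is (4.2), which depends on neither $k$ nor $\gamma$. A critical value $\epsilon$ is reached with inputs of length

$$O\left(\frac{\tau\ln(2/\delta)}{\epsilon^2}+\tau D\min\left\{\frac1{\epsilon^2},\ \frac{\lambda^{1/2}}{\epsilon^{3/2}},\ \frac{\lambda}{p\,\epsilon}\right\}\right).$$

All three regimes occur, even under the restrictions imposed in [12].

**Theorem 4.** *(Lower bound) There are absolute constants $c,C>0$ with the following property. Suppose that $\gamma>0$ and*

$$k\ge\max\{10b,C\},\quad\tau_0\ge Ck,\quad0<p_0\le\tfrac1{256},\quad0<\delta\le c,\quad N\ge\tau_0\left(2^{k-5b}+C\ln\tfrac1\delta\right).$$

*Put $\Delta_0=\tau_02^{k-5b}/(k^2N)$ and $\lambda_0=\tau_0/(a-1)$. Then there is an environment with $\tau\le\tau_0$ and $p\ge p_0$ in which, with probability greater than $\delta$, some admissible system $(h,\gamma)$ with $\nu\ge n/2$ satisfies*

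$$\Upsilon(h,\gamma)\ge c\left(\sqrt{\frac{\tau_0\ln(1/\delta)}N}+\min\left\{\Delta_0^{1/2},\ \lambda_0^{1/3}\Delta_0^{2/3},\ \frac{\lambda_0\Delta_0}{p_0}\right\}\right). \tag{4.3}$$

The proof is in Section A.3. On this class of environments, Theorem 2 bounds the discrepancy by a constant times the right side of (4.3), with $2^{k-5b}/k^2$ replaced by $2^{k-b/2}$. The two bounds thus have the same dependence on $m,n,\delta,\tau_0$ and $p_0$.

For fixed $\delta$ and small $p_0$, the term with exponent $2/3$ dominates (4.3) throughout the range $\lambda_0^2\tau_0D_0\le N\le\lambda_0^2\tau_0D_0^4$, where $D_0=2^{k-5b}/k^2$. When $a=1$ the system never abstains, and Theorem 4 shows that the square root is then necessary.

## 5. Performance

Theorem 16 of [12] compares the probability of a prediction error with an average margin error. Put $a_0=\lceil7\gamma/2\rceil$, $b_0=\lceil44\gamma\rceil$ and $\omega=\hat P_m(|f|\ge a_0)$. The two quantities are

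$$L=1-\frac{P(xf\ge a)}{P(|f|\ge a)},\qquad\hat L=1-\frac{\hat P_m(xf\ge b_0)}{\omega}.$$

The bound on $L-\hat L$ given there is the first term of (2.1) with $m$ in place of $n$. If $b_0>k$ then $\hat L=1$, so we assume $b_0\le k$. Define

$$j'=\left\lfloor\frac{a-a_0}4\right\rfloor,\qquad\Delta'=\frac{24\tau(2^{k-j'+1}+\ln(4/\delta))}m,\qquad\lambda'=\frac{16\tau}{a-a_0}.$$

The value $\lambda'$ is finite whenever $a\ge2$.

**Theorem 5.** *(Performance guarantee) There is an absolute constant $C$ such that, with probability at least $1-\delta$, every system with $b_0\le k$ for which $L$ and $\hat L$ are defined satisfies*

$$L-\hat L\le C\min\left\{\sqrt{\frac{\Delta'}\omega},\ \sqrt{\frac{\tau^*\ln(4/\delta)}m}+(\lambda'\Delta'^2)^{1/3}+\frac{\lambda'\Delta'}\omega\right\}.$$

The proof is in Section A.4. In the second entry, neither the cover nor $\omega$ appears in the term of order $m^{-1/2}$.

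## 6. Conclusions

For systems that can abstain, the largest discrepancy is, to first order, that of a constant predictor. The parameter $\gamma$, through which [12] links complexity and stability, acts only on a correction. In the worst case this correction has order $N^{-2/3}$, and it has order $N^{-1}$ when neither symbol is rare. Both exponents are exact.

We have not determined the exact effective size of the class, which lies between $2^{k-5b}/k^2$ and $2^{k+1-b/2}$. We also make no claim that Theorem 5 is optimal.

## Appendix

### A.1. Concentration

For a finite set of times $I$ and a set $E$ of pairs $(s,x)$, let $V_I(E)=|\{t\in I:\Theta_t\in E\}|$. The first lemma is of a known type. Its proof combines the passage from mixing time to operator norm in [5] with the comparison of León and Perron [8], in the form used in [7].

**Lemma 6.** *Let $u=P(E)$ and $\theta<1/2$. Then*

$$\mathbb E\exp\left(\frac{\theta V_I(E)}{3\tau}\right)\le\exp\left(\frac{|I|u}{3\tau}\cdot\frac\theta{1-2\theta}\right).$$

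*Proof.* Let $\Pi$ be the projection of $L^2(\pi)$ onto the constants. We have $Q^{3\tau}-\Pi=(Q^\tau-\Pi)^3$. So for $t\ge3\tau$ the operator $Q^t-\Pi$ has norm at most $1/8$ on $L^\infty$. Its norm on $L^1(\pi)$ is at most $2$. By interpolation,

$$\|Q^t-\Pi\|_{L^2(\pi)}\le1/2\qquad(t\ge3\tau). \tag{A.1}$$

Let $\Lambda=(\mathrm{Id}+\Pi)/2$. For these $t$, the operator $\Lambda^{-1/2}Q^t\Lambda^{-1/2}=\Pi+2(Q^t-\Pi)$ is a contraction, since its two summands act on orthogonal subspaces. Put $\psi=\exp(\theta1_E)$, also viewed as a multiplication operator. It follows that $\|\psi^{1/2}Q^t\psi^{1/2}\|\le\|\Lambda^{1/2}\psi^{1/2}\|^2$, and the right side is the spectral radius of $\Lambda\psi$.

Let $\mu=(2-e^\theta)^{-1}-1$. Then $e^\theta-1\le\mu\le\theta/(1-2\theta)$, where the second inequality uses $e^\theta\le1/(1-\theta)$. The positive function $\varphi=1+\mu1_E$ satisfies $\psi\varphi=1+2\mu1_E$. Therefore

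$$\Lambda\psi\varphi=\varphi+u\mu\le(1+u\mu)\varphi,$$

and the spectral radius is at most $1+u\mu$. Also $\pi(\psi)\le1+u\mu$. For $l$ times spaced at least $3\tau$ apart, this gives

$$\mathbb E\prod_{i=1}^l\psi(Z_{t_i})\le(1+u\mu)^l\le e^{lu\mu}.$$

Split $I$ into residue classes modulo $3\tau$ and apply Hölder's inequality. □

Since $\theta/(1-2\theta)=\theta+2\theta^2/(1-2\theta)$, the Chernoff bound for sub-gamma variables [3, Section 2.4] gives, for $\eta>0$,

$$\mathbb P\left(\bigl|V_I(E)-|I|u\bigr|>\sqrt{24\tau|I|u\eta}+6\tau\eta\right)\le2e^{-\eta}. \tag{A.2}$$

If $E$ depends only on $x$, the same proof applies with $\tau^*$ in place of $\tau$.

The next lemma allows $I$ to depend on the input.

**Lemma 7.** *Let $u=P(E)$ and suppose that $J=\lfloor nu/(1100\tau)\rfloor\ge1$. With probability at least $1-e^{-nu/(192\tau)}$, every union $I\subseteq\{1,\dots,n\}$ of at most $J$ intervals with $|I|\ge n/2$ satisfies $V_I(E)\ge nu/16$.*

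*Proof.* Divide $\{1,\dots,n\}$ into $8J$ consecutive blocks of length at most $\lceil n/(8J)\rceil$. Shrinking an interval to the whole blocks that it contains removes at most $n/(4J)$ points. Hence $I$ contains a union $I'$ of blocks with $|I'|\ge n/4$.

For a fixed such $I'$, Lemma 6 with $\theta=-1/2$ gives

$$\mathbb P\bigl(V_{I'}(E)<nu/16\bigr)\le\exp\left(\frac{nu/32-nu/16}{3\tau}\right)=e^{-nu/(96\tau)}.$$

There are at most $2^{8J}\le e^{nu/(192\tau)}$ choices of $I'$. □

### A.2. Proof of Theorem 2

*A.2.1. The event.* For each $j$ put $\eta=D+\ln(60/\delta)>6$. We require the following of every $E\in\mathcal E_j$. First, for both $\hat P=\hat P_m$ and $\hat P=\hat P_n$,

$$|\hat P(E)-P(E)|\le\sqrt{\Delta P(E)}+\Delta/4. \tag{A.3}$$

Second, if $P(E)\ge8\Delta$, then the conclusion of Lemma 7 holds on the second sequence. That lemma applies because $nP(E)\ge192\tau\eta>1100\tau$.

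For each $E$ these requirements fail with probability at most $5e^{-\eta}$. Summing over $E$ and $j$, the total failure probability is at most

$$\frac\delta6\sum_{i\ge1}(2/e)^{2^i}\le\frac\delta6.$$

Next apply (A.2), with $\tau^*$, to the rarer symbol on both sequences. With probability at least $1-4\delta/5$ we get $\Upsilon_0\le\sqrt{48y}+12y$, where $y=\tau^*\ln(5/\delta)/N$. Since $\Upsilon_0\le1$, this implies (4.2).

All these events hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

Fix a system, and let $G=G_1\cup G_{-1}$ be given by Proposition 1. Write

$$\alpha=\hat P_n(|f|<a),\qquad q=\hat P_n(xf\ge a),\qquad g=q-\hat P_n(G)\ge0.$$

From (3.2) and $1/(1-\alpha)\ge1+\alpha$,

$$\Upsilon\le\hat P_m(G)-\hat P_n(G)-g-q\alpha. \tag{A.4}$$

Applying (A.3) to $G_1$ and $G_{-1}$ gives

$$\hat P_m(G)-\hat P_n(G)\le2\sqrt{2\Delta P(G)}+\Delta. \tag{A.5}$$

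Since $\Upsilon\le1$, it follows that $\Upsilon\le4\sqrt\Delta$. This is the first entry of (4.1). From now on $a\ge2$. Note that $\lambda\ge4400$, because $\tau>k>8(a-1)$.

*A.2.2. Counting abstentions.*

**Claim 8.** *There is a sign $\sigma$ such that every $E\in\mathcal E_j$ satisfies*

$$P(E)\le\max\left\{8\Delta,\ \lambda\alpha,\ 17\hat P_n(E\cap\{\sigma f\ge a\})\right\}.$$

*Proof.* Label each time of the second sequence by the latest prediction made at or before that time. Times before the first prediction get the label of that prediction. Let $\sigma$ be a label carried by at least $n/2$ times, and let $I$ be the set of those times.

By (3.1), a state with $f\ge a$ and a state with $f\le-a$ are at distance at least $2a-1$. Consecutive states are equal or adjacent. So each change of label is immediately preceded by at least $2(a-1)$ abstentions, and these are different abstentions for different changes.

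Let $u=P(E)>\max\{8\Delta,\lambda\alpha\}$, and take $J$ as in Lemma 7. If $I$ had more than $J$ maximal intervals, there would be at least $2J$ changes. Then

$$n\alpha\ge4(a-1)J\ge\frac{4(a-1)nu}{2200\tau}=\frac{nu}\lambda,$$

a contradiction. Hence $V_I(E)\ge nu/16$. At each time in $I$ the system abstains or has $\sigma f\ge a$. Therefore $\hat P_n(E\cap\{\sigma f\ge a\})\ge u/16-\alpha\ge u/17$. □

*A.2.3. Bounding (A.4).* Let $U=\{x=\sigma\}\setminus G_\sigma$, which belongs to $\mathcal E_j$. Then

$$1_G=1_{\{x=\sigma\}}-1_U+1_{G_{-\sigma}}.$$

The set $G_{-\sigma}$ is disjoint from $\{\sigma f\ge a\}$, and $U\cap\{\sigma f\ge a\}\subseteq\{xf\ge a\}\setminus G$. By Claim 8, both $P(U)$ and $P(G_{-\sigma})$ are at most $\max\{8\Delta,\lambda\alpha,17g\}$. Using (A.3) and $4\sqrt{17\Delta g}\le68\Delta+g$, we obtain

$$\hat P_m(G)-\hat P_n(G)\le\Upsilon_0+69\Delta+g+4\sqrt{\Delta\lambda\alpha}.$$

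There is a second estimate. Inequality (A.3) implies $P(E)\le2\hat P_n(E)+3\Delta/2$, so $P(G)\le2q+3\Delta$. By (A.5),

$$\hat P_m(G)-\hat P_n(G)\le4\sqrt{\Delta q}+6\Delta.$$

Put $v=\min\{q,\lambda\alpha\}$ and $w=\max\{q,\lambda\alpha\}$. The two estimates and (A.4) give

$$\Upsilon\le\Upsilon_0+69\Delta+4\sqrt{\Delta v}-vw/\lambda. \tag{A.6}$$

*A.2.4. Finalizing.* We have $w\ge v$ and

$$\max_{v\ge0}\left(4\sqrt{\Delta v}-v^2/\lambda\right)=3\lambda^{1/3}\Delta^{2/3}.$$

For the second entry of (4.1) we may assume $4\lambda^{1/3}\Delta^{2/3}<1$. Then $\Delta<1/(8\sqrt\lambda)\le\lambda/69^3$, so $69\Delta\le\lambda^{1/3}\Delta^{2/3}$. The second entry now follows from (A.6).

For the third entry we may assume $p>8\Delta$, since otherwise that entry exceeds $1$. Claim 8 with $E=\{x=\sigma\}$ gives $p\le17w$. Hence

$$4\sqrt{\Delta v}-\frac{vw}\lambda\le4\sqrt{\Delta v}-\frac{vp}{17\lambda}\le\frac{68\lambda\Delta}p.$$

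As $69\Delta\le\lambda\Delta/p$, the proof is complete. □

### A.3. Proof of Theorem 4

It suffices to construct one environment for each of the two terms of (4.3). We write $A\gtrsim B$ if $A/B$ is bounded below by a positive absolute constant. We use the following consequence of the Paley–Zygmund inequality.

**(PZ)** A linear combination of independent fair signs is at least half its standard deviation with probability at least $3/32$.

*A.3.1. The first term.* We use a refresh chain, as in the fixed-classifier lower bound of [6]. Let $l=\lfloor\tau_0/2\rfloor$. At each step, redraw the symbol as a fair sign with probability $1/l$, and otherwise repeat it. Then $p=1/2$ and $\tau\le l+k\le\tau_0$.

Divide the shorter sequence into $\lfloor N/(3l)\rfloor$ triples of consecutive intervals of length $l$. Call a triple good if its outer intervals each contain a redraw and its middle interval does not. The triples are good independently, each with probability at least $(1-1/e)^2/4$. So with probability at least $1/2$ there are $B\gtrsim N/l$ good triples.

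Condition on redraw times for which this holds. Then $\hat P_m(x=1)-\hat P_n(x=1)$ is a linear combination of independent fair signs. At least $B$ of its coefficients have absolute value at least $l/(2N)$. Divide these terms into $i=\lfloor\frac14\ln(1/\delta)\rfloor$ groups of size at least $B/(2i)$. Apply (PZ) to each group and symmetry to the remaining terms. With overall probability at least $\frac14(3/32)^i>\delta$,

$$\Upsilon_0\gtrsim\frac{l\sqrt{Bi}}N\gtrsim\sqrt{\frac{\tau_0\ln(1/\delta)}N}.$$

*A.3.2. Words.* For the second term we synchronize words by a long run of one symbol, as in the classical construction of non-overlapping codes (see [2]). Write $+$ and $-$ for the two symbols. Put

$$\kappa=k-2b+2,\qquad l_1=b+\lceil\log_2k\rceil+5,\qquad l_2=k-5b-\lceil\log_2k\rceil-4\ge k/4.$$

Let $\mathcal Y$ be the set of words of length $l_2$ that have sum at most $-\sqrt{l_2}/2$ and no run of $l_1$ minuses. By (PZ) and a union bound, $M=|\mathcal Y|$ is at least $(3/32-1/32)2^{l_2}$. Thus

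$$\frac{2^{k-5b}}{512k}\le M\le\frac{2^{k-5b}}k. \tag{A.7}$$

Let $R=\lfloor\tau_0/(7\kappa)\rfloor-1\ge3$ and $T=(R+1)\kappa$, so that $\tau_0/14\le T\le\tau_0/7$. For $y\in\mathcal Y$ define, by concatenation,

$$v_y=(+)(-)^{b-1}(+)^b\,y\,(+)(-)^{l_1},\qquad w_y=(+)^b\,y\,(+)(-)^{l_1}\,v_y^R\,(-)(+)^{b-1}.$$

These have lengths $\kappa$ and $T$. Let also $w_0=(+)^T$.

Read cyclically, $v_y$ has at least two runs of minuses. The longest is unique and has length exactly $l_1$. In particular, words $v_y$ with different $y$ are not rotations of each other.

*A.3.3. The environment.* Put $z=TM/N\le1/k$. We will choose $u$ with $4z\le u\le1/128$. Let $\vartheta=u/T$.

At a *free* step, start each $w_y$ with probability $\vartheta/M$, and start $w_0$ with probability $2p_0/T$. Otherwise write a minus, and the next step is free. A word that has started is written in full and followed by $T$ minuses, after which the next step is free.

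Take the stationary version of this process. A free step starts a word with probability at most $1/(64T)$, so a step is free with probability greater than $1/2$. It follows that $p_0<P(x=1)\le1/64$.

The starts of words are exactly the pluses preceded by $T$ minuses. The last $3T$ symbols therefore determine whether the next step is free and, if it is not, what has been written since the last start. The process is thus Markov of order $3T$. After a history of probability zero, let the next symbol be a minus.

From any history, one of positive probability is reached within $3T$ steps. Any word then in progress ends within $T$ more steps. With probability at least $57/64$, no new word starts during the first $7T$ steps, and then $Z_{7T}$ consists of minuses. Hence $d(7T)\le7/64$. By submultiplicativity of $2d$, also $\sum_{t\ge0}d(t)\le14T$.

Some transition probabilities equal $0$ or $1$. We remove this defect at the end.

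*A.3.4. The classifiers.* The central block of a state is obtained by deleting $b-1$ symbols at each end, and has length $\kappa$. For $Y\subseteq\mathcal Y$, let $h_Y(s)=-1$ exactly when the central block of $s$ is a rotation of some $v_y$ with $y\in Y$.

**Claim 9.** *Along the process, $h_Y$ predicts $-1$ exactly for the last $R\kappa$ symbols of each $w_y$ with $y\in Y$. For $1\le i\le b$, we have $|f|<i$ exactly at the $i-1$ times on either side of each change of prediction. At all those times the prediction is wrong.*

*Proof.* A block of length $\kappa$ that meets no $w_y$, $y\in\mathcal Y$, has at most one cyclic run of minuses. So it is not a rotation of any $v_y$.

Consider an occurrence of $w_y$, and let its first copy of $v_y$ begin at time $t_0$. A block containing one of the times $t_0,t_0+\kappa,\dots,t_0+(R-1)\kappa$ is a rotation of $v_y$. Any other block that meets this occurrence has minuses at the times congruent to $t_0-l_1,\dots,t_0$ modulo $\kappa$. It has a cyclic run of at least $l_1+1$ minuses, and so is not a rotation of any $v_{y'}$.

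The central block of $S_{t-1}$ ends at time $t-b$. The prediction is therefore $-1$ for $t_0+b\le t<t_0+b+R\kappa$ when $y\in Y$, which is the first assertion.

By (M2), the central block of a state within distance $i-1$ of $S_{t-1}$ occurs in $S_{t-1}$, displaced by at most $i-1$. It is thus the central block of some $S_{t'-1}$ with $|t'-t|\le i-1$. Together with (3.1), this proves the second assertion.

The input around the first change of prediction is $(-)^{b-1}(+)^{b-1}$, and around the second it is $(+)^{b-1}(-)^{b-1}$. This proves the last assertion. □

Let $q_m,q_n$ be the fractions of times at which $h_Y$ is correct on the two sequences, and let $\alpha=\hat P_n(|f|<a)$. By Claim 9, every correct prediction has margin at least $b$. So if $\alpha\le1/2$,

$$\Upsilon(h_Y,\gamma)=q_m-\frac{q_n}{1-\alpha}\ge q_m-q_n-2q_n\alpha. \tag{A.8}$$

On an occurrence of $w_y$ with $y\in Y$, the classifier $h_Y$ is correct $g_y$ more times than the constant classifier $1$, where $g_y=-R\operatorname{sum}(v_y)-2b+4$. We have $\operatorname{sum}(v_y)=3+\operatorname{sum}(y)-l_1\le-b-\sqrt k/4$. Hence

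$$g_y\ge\frac{R(b+\sqrt k)}4\ge\frac{\beta T}8,\qquad\text{where }\beta=\frac{b+\sqrt k}k.$$

Let $A_y,A_y'$ count the starts of $w_y$ in the two sequences, and put $\zeta_y=A_y/m-A_y'/n$. Choose $Y=\{y:\zeta_y>0\}$ and let $H=\sum_{y\in Y}\zeta_y$. At most two words cross the ends of each sequence, so

$$q_m-q_n\ge-\Upsilon_0+\beta TH/8-8T/N. \tag{A.9}$$

*A.3.5. Bounding $H$.* Given that some word starts at time $0$, the probability that step $t$ is free differs from its stationary value by at most $d(t-1)$. It does not depend on which word started. So the indicators of a start of $w_y$ have covariance at most $(\vartheta/M)^2d(t-1)$ at lag $t\ge1$. Consequently

$$\operatorname{Var}A_y\le\frac{m\vartheta}M\left(1+\frac{28T\vartheta}M\right)\le\frac{2m\vartheta}M,$$

and likewise for $A'_y$. Stationarity gives $\mathbb E\zeta_y=0$. Thus $\mathbb E\zeta_y^2\le8\vartheta/(MN)$, and $\mathbb EH^2\le8\vartheta M/N$.

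Let $A$ be the total number of starts of words $w_y$, $y\in\mathcal Y$, in the shorter sequence. The same calculation gives $\operatorname{Var}A\le2\vartheta N$, while $\mathbb EA\ge\vartheta N/2$. Since $\vartheta N\ge4M$, Chebyshev's inequality shows that $A\ge\vartheta N/4\ge M$ with probability at least $1/2$.

Condition on such a value of $A$ and on the counts in the other sequence. The count of $w_y$ in the shorter sequence is then binomial with parameters $A$ and $1/M$. Its variance is at least $1/2$, so its fourth central moment is at most five times its squared variance. By Hölder's inequality, its mean absolute deviation is $\gtrsim\sqrt{A/M}$. Its mean distance from any other fixed number is at least half of that deviation.

It follows that $\mathbb EH=\frac12\sum_y\mathbb E|\zeta_y|\gtrsim\sqrt{\vartheta M/N}$. By the Paley–Zygmund inequality, there are absolute constants $c_2,c_3>0$ with

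$$\mathbb P\left(H\ge8c_2\sqrt{\vartheta M/N}\right)\ge2c_3. \tag{A.10}$$

*A.3.6. Finalizing.* Put $\lambda_1=T/(a-1)$ and $\Delta_1=\beta^2z$. Then $\lambda_1\ge\lambda_0/14$, and $\Delta_1\gtrsim\Delta_0$ by (A.7).

For every $Y$, the quantity $q_n$ is at most the fraction of times spent inside words, whose mean is at most $u+2p_0$. Also $\alpha$ is at most its value for $Y=\mathcal Y$, whose mean is at most $4u/\lambda_1$. By Markov's inequality there is an absolute constant $C_2$ such that, with probability at least $c_3$, the event in (A.10) holds together with $q_n\le C_2(u+p_0)$ and $\alpha\le C_2u/\lambda_1$.

Choose

$$u=c_1\min\left\{1,\ (\lambda_1^2\Delta_1)^{1/3},\ \lambda_1^2\Delta_1/p_0^2\right\},$$

where $c_1\le1/128$ is a small absolute constant. On the event just described, $\alpha\le1/2$. Inequalities (A.8) and (A.9) then give

$$\Upsilon(h_Y,\gamma)+\Upsilon_0\ge c_2\sqrt{u\Delta_1}-\frac{2C_2^2(u+p_0)u}{\lambda_1}-\frac{8z}M. \tag{A.11}$$

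The choice of $u$ gives $(u+p_0)u/\lambda_1\le2\sqrt{c_1}\sqrt{u\Delta_1}$. Fix $c_1$ so that the second term on the right of (A.11) is at most a quarter of the first. Next,

$$u/z=c_1\min\left\{1/z,\ (\lambda_1\beta/z)^{2/3},\ (\lambda_1\beta/p_0)^2\right\}.$$

Here $1/z\ge k\ge C$ and $\lambda_1\beta\ge T/k\ge C/14$. So $u\ge4z$ when $C$ is large, as we required. It follows that $\sqrt{u\Delta_1}\ge2\beta z$. Since $\beta M\ge2^{k/2}/(512k^{3/2})$, the third term on the right of (A.11) is also at most a quarter of the first when $C$ is large.

Therefore, with probability at least $c_3$, either $h_Y$ or a constant classifier has $\nu\ge n/2$ and discrepancy at least

$$\frac{c_2}4\sqrt{u\Delta_1}\gtrsim\min\left\{\Delta_0^{1/2},\ \lambda_0^{1/3}\Delta_0^{2/3},\ \lambda_0\Delta_0/p_0\right\}.$$

It remains to check admissibility and to make the transition probabilities positive. If $h$ is constant or $42\gamma\le1$, the system is admissible in every environment. Otherwise, by Claim 9, conditioning on $|f|\ge42\gamma$ removes a set of positive probability consisting only of errors. Correct predictions have positive probability, so the admissibility inequality is strict.

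Now replace each transition probability $\xi$ by $(1-2\varepsilon)\xi+\varepsilon$. The unperturbed chain has a unique stationary law. Hence the stationary law, and the joint law of the two sequences, are continuous at $\varepsilon=0$. For small $\varepsilon>0$ we retain $d(7T)<1/4$, $p>p_0$ and the admissibility of each of the finitely many $h_Y$. The event above retains probability at least $c_3/2$, which exceeds $\delta$ if $c$ is small. □

### A.4. Proof of Theorem 5

*A.4.1. Cells.* Partition the pairs $(s,x)$ into cells according to $x$ and the last $k-j'$ symbols of $s$. There are $2^{k-j'+1}$ cells. By (A.2) and a union bound as in Section A.2.1, with probability at least $1-\delta/2$ every union $E$ of cells, for every $j'$, satisfies

$$|(\hat P_m-P)(E)|\le\sqrt{\Delta'P(E)}+\Delta'/4. \tag{A.12}$$

With probability at least $1-\delta/2$, the quantity $\chi=|(\hat P_m-P)(x=1)|$ is at most a constant times $\sqrt{\tau^*\ln(4/\delta)/m}$. Assume both events.

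Let $a_1=a_0+2j'$, so that $a-a_1\ge(a-a_0)/2$. Let $G$ be the union of the cells that meet $\{xf\ge b_0\}$, and let $A$ be the union of those that meet $\{|f|\ge a_1\}$. Since $b_0\ge2a-1\ge a+2j'$, (M1) and (3.1) give $G\subseteq\{xf\ge a\}$ and $A\subseteq\{|f|\ge a_0\}$. Put

$$q=1-L,\qquad g_1=P(xf\ge a)-P(G)\ge0,\qquad g_2=P(A)-P(|f|\ge a)\ge0.$$

Then

$$\omega(L-\hat L)\le\hat P_m(G)-q\hat P_m(A)=(\hat P_m-P)(G)-q(\hat P_m-P)(A)-g_1-qg_2. \tag{A.13}$$

As $P(G)\le qP(A)$, inequality (A.12) gives

$$\omega(L-\hat L)\le2\sqrt{\Delta'qP(A)}+\Delta'/2-qg_2. \tag{A.14}$$

It also gives $P(A)\le2\omega+3\Delta'/2$. Since $L-\hat L\le1$, the first entry of the theorem follows.

*A.4.2. Bounding $g_2$.* Assume $a>a_0$, and let $u_\sigma=P(\sigma f\ge a)$. By (A.1),

$$\mathbb P\bigl(\sigma f(S_0)\ge a,\ \sigma f(S_{3\tau})<a\bigr)\ge u_\sigma(1-u_\sigma)/2.$$

While $\sigma f\ge2$, it falls by at most one per step. So on this event, either $S_{3\tau}$ lies in the band $\{a_1\le\sigma f<a\}$, or at least $a-a_1$ of the states $S_1,\dots,S_{3\tau}$ do. By Markov's inequality, the event has probability at most

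$$\left(1+\frac{3\tau}{a-a_1}\right)P(a_1\le\sigma f<a)\le\frac{\lambda'}2P(a_1\le\sigma f<a).$$

The two bands are disjoint subsets of $A\setminus\{|f|\ge a\}$. Hence

$$\sum_{\sigma=\pm1}u_\sigma(1-u_\sigma)\le\lambda'g_2. \tag{A.15}$$

*A.4.3. Finalizing.* If both $u_\sigma$ are at most $1/2$, then (A.15) gives $P(A)\le3\lambda'g_2$. Maximizing (A.14) over $qg_2$ gives $\omega(L-\hat L)\le4\lambda'\Delta'$, as required.

Otherwise $v=1-u_\sigma<1/2$ for some $\sigma$, and $v\le2\lambda'g_2$ by (A.15). The sets $A^c$ and $G\cap\{x=-\sigma\}$ have probability at most $v$. The set $\{x=\sigma\}\setminus G$ has probability at most $v+g_1$, and $P(G)\le q$. By (A.12),

$$(\hat P_m-P)(G)\le\min\left\{\sqrt{\Delta'q},\ \chi+2\sqrt{\Delta'v}+g_1\right\}+\tfrac34\Delta',$$

$$q\,|(\hat P_m-P)(A)|\le q\sqrt{\Delta'v}+\tfrac14\Delta'.$$

With $w=\min\{q,v\}$, inequality (A.13) becomes

$$\omega(L-\hat L)\le\chi+\Delta'+3\sqrt{\Delta'w}-\frac{w^2}{2\lambda'}\le\chi+\Delta'+3(\lambda'\Delta'^2)^{1/3}.$$

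We may assume $\Delta'\le1/6$, since otherwise the theorem is trivial. Then $\omega\ge P(A)/2-3\Delta'/4\ge1/8$, and the second entry follows. □

## References

[1] M. Anthony and J. Ratsaby. Learning bounds via sample width for classifiers on finite metric spaces. *Theoretical Computer Science*, 529:2–10, 2014.

[2] S. R. Blackburn. Non-overlapping codes. arXiv:1303.1026.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756.

[5] K.-M. Chung, H. Lam, Z. Liu and M. Mitzenmacher. Chernoff–Hoeffding bounds for Markov chains: generalized and simplified. *STACS*, 2012.

[6] A. B. Habib and I. F. Shihab. Margin certificates for voting classifiers under mixing dependence. arXiv:2610.24166.

[7] B. Jiang, Q. Sun and J. Fan. Bernstein's inequalities for general Markov chains. arXiv:1805.10721.

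[8] C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability*, 14(2):958–970, 2004.

[9] G. Neu and N. Zhivotovskiy. Fast rates for online prediction with abstention. arXiv:2001.10623.

[10] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20, 2015.

[11] J. Ratsaby. On how complexity affects the stability of a predictor. *AISTATS*, PMLR 84:161–167, 2018.

[12] J. Ratsaby. System complexity, stability and performance: application to prediction. Preprint, whose theorem numbers we use. Journal version in *Mathematics and Mechanics of Complex Systems*, 12(4), 2024.

[13] A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32(1):135–166, 2004.
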